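\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\wb}{\bar w}
\newcommand{\wh}{\widehat w}

\title{\textsc{QuadGrad}: An Optimal Rate Algorithm for Stochastic Optimization\\ of Losses That Are Smooth in the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function of smoothness $r$ on a $k$-dimensional cube can be integrated from $T$ evaluations with error $T^{-1/2-a}$, where $a=r/k$. How fast such an integral can be \emph{minimized} over a high-dimensional parameter is less well understood. Several methods exploit smoothness in the data to outperform stochastic gradient descent, but to our knowledge the optimal rate has not been identified. We determine it for smooth convex losses. The rate is $T^{-1/2-a}$ when $a\le 1/2$ and $T^{-(4a+1)/(2a+2)}$ when $a\ge 1/2$. Minimization is therefore as easy as integration exactly when $r\le k/2$. Our upper and lower bounds match in all scale parameters, with no logarithmic gap. The algorithm adapts the mixed optimization scheme of Mahdavi and Jin, with a randomized quadrature rule in the role of the full gradient oracle.
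\end{abstract}

\section{Introduction}

Stochastic programming, simulation optimization, variational inference and empirical risk minimization all lead to problems of the form
\begin{equation}\label{eq:problem}
\min_{w\in\W}\; F(w):=\int_{[0,1]^k} f(w,\xi)\,dP(\xi),
\end{equation}
where $\W\subseteq\R^d$ is convex and $P$ is a known distribution. The argument $\xi$ may be a scenario, the random input of a simulator, or a training example. We study losses that are convex and smooth in $w$, and we count evaluations of the gradient $\nabla f(w,\xi)$ with respect to $w$. The dimension $d$ may be arbitrarily large.

Stochastic gradient descent (SGD) draws each $\xi$ from $P$ and has error $O(T^{-1/2})$ after $T$ evaluations. It makes no use of the way the loss depends on $\xi$. Suppose that $\nabla f(w,\cdot)$ has smoothness $r$ and that the algorithm may choose $\xi$. By a classical theorem of Bakhvalov~\cite{bakhvalov}, a single gradient $\nabla F(w)$ can then be estimated from $n$ evaluations with error $O(n^{-1/2-a})$, where
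\[
a:=r/k.
\]
The direct way to use this fact is to apply a quadrature or interpolation rule at every step of a gradient method~\cite{buchholz,jadbabaie,trimbach}. The cost of the rule is then multiplied by the number of steps. Alternatively, one can fix a rule in advance and solve the resulting finite sum~\cite{martin,pennanen}, but then the quadrature error never averages out. Table~\ref{table} shows that both approaches fall short of the rate for integration. This raises the following question:
\begin{quote}
\emph{What is the optimal convergence rate for~\eqref{eq:problem} when the loss is smooth in the data? In particular, is minimizing an integral any harder than computing one?}
\end{quote}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c||c|c|c|}
\hline
\textbf{Method} & \textbf{Exponent} & $a=\frac12$ & $a=1$ & $a=2$\\
\hline\hline
SGD & $\frac12$ & $1/2$ & $1/2$ & $1/2$\\
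\hline
Accelerated, deterministic rule at each step & $\frac{2a}{a+2}$ & $2/5$ & $2/3$ & $1$\\
\hline
Finite-sum solver, fixed deterministic rule & $\min\{a,\frac{2a}{a+1}\}$ & $1/2$ & $1$ & $4/3$\\
\hline
Accelerated, randomized rule at each step & $\frac{2a+1}{a+2}$ & $4/5$ & $1$ & $5/4$\\
\hline\hline
\textsc{QuadGrad} and lower bound & $\min\{a+\frac12,\frac{4a+1}{2a+2}\}$ & $1$ & $5/4$ & $3/2$\\
\hline\hline
Computing one integral & $a+\frac12$ & $1$ & $3/2$ & $5/2$\\
\hline
\end{tabular}
\caption{The exponent $p$ of the error $T^{-p}$ after $T$ gradient evaluations. Rows 2--4 combine a rule of size $n\le T$ with the methods of~\cite{daspremont}, \cite{katyusha} and~\cite{lan}. They optimize $n$ in $K^{-2}+n^{-a}$, $nT^{-2}+n^{-a}$ and $K^{-2}+n^{-a-1/2}K^{-1/2}$, respectively, where $K=T/n$. Row 3 assumes nonnegative weights and ignores logarithms.}
\label{table}
\end{table}

We answer both parts. For $a\le 1/2$, minimization has the same rate as integration. For $a>1/2$ it is strictly harder, and the optimal rate is $T^{-(4a+1)/(2a+2)}$. As $a$ grows from $0$ to $\infty$, the rate moves continuously from the $T^{-1/2}$ of SGD to the $T^{-2}$ of accelerated gradient descent.

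The algorithm is built on an idea of Mahdavi and Jin~\cite{mixedgrad}. Their \textsc{MixedGrad} method computes the full gradient at a few anchor points, and uses random samples only to estimate how the gradient has changed since the last anchor. Problem~\eqref{eq:problem} comes with no full gradient oracle, but its two kinds of smoothness provide two complementary tools:
\begin{itemize}
\item Smoothness in $\xi$ gives an accurate and unbiased quadrature for the gradient at an anchor.
\item Smoothness in $w$ lets plain Monte Carlo track the gradient between anchors.
\end{itemize}
We show that the errors of successive quadratures average out, even though each of them biases a whole epoch of steps.

\paragraph{Outline} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:alg} presents the algorithm and the main results. Sections~\ref{sec:analysis} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:conclusion} lists open questions. The remaining proofs are in the Appendix.

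\section{Related Work}\label{sec:related}

\paragraph{Optimization with Smoothness in the Data} The closest model is that of Jadbabaie, Makur and Shah~\cite{jadbabaie}. They assume that the gradient is H\"older smooth in the data, and interpolate it from chosen data points at every step. For strongly convex problems with a fixed condition number, they reach error $\epsilon$ with $\widetilde O(\epsilon^{-k/(2r)})$ evaluations. The dependence on the condition number was improved in~\cite{trimbach}. This exponent beats that of SGD only when $r>k/2$. Corollary~\ref{cor:strong} gives the optimal bound $\epsilon^{-k/(2r+k)}$, which beats SGD for all $r$ and $k$. Other approaches discretize the integral~\cite{pennanen}, run a variance-reduced method on quadrature nodes~\cite{martin}, fit control variates in $\xi$~\cite{nobile}, or use quasi-Monte Carlo points inside an optimizer~\cite{buchholz,liuowen,lu}. We know of no matching upper and lower bounds in this line of work.

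\paragraph{Mixed Optimization and Variance Reduction} The anchored gradient estimator appears in~\cite{mixedgrad} and in SVRG~\cite{svrg}. Trade-offs between full and sampled queries are studied further in~\cite{reuse}. From~\cite{mixedgrad} we take this estimator and the geometric growth of the early epochs. We do not need its regularizers or shrinking domains. Our inner iteration is that of MiG~\cite{mig}, a simplification of Katyusha~\cite{katyusha}. Anchors estimated by ordinary sampling were analyzed in~\cite{frostig,varag,scsg}. We control the anchor error with a coupling based on the nonexpansiveness of gradient steps, a property familiar from stability analysis~\cite{hardt}.

\paragraph{Lower Bounds} Lower bounds for integration use bump functions with disjoint supports~\cite{bakhvalov,novak}. Lower bounds for convex optimization use maxima of hidden linear functions~\cite{ny}, which can be smoothed locally~\cite{diakonikolas,guzman} and combined into finite sums~\cite{woodworth}. Our hard instance attaches one smoothed maximum to each bump. The second regime of the rate comes from balancing the number of bumps against the number of linear pieces.

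\section{Preliminaries}\label{sec:prelim}

All norms are Euclidean. The set $\W$ is closed and convex, and $\Pi$ is the projection onto it. We assume that $F$ has a minimizer $w_*\in\W$ and that a point $w_0\in\W$ with $\|w_0-w_*\|\le R$ is given. We write $\err(w)=F(w)-F(w_*)$. The loss $f$ and its gradient $\nabla f$ are jointly continuous on $\R^d\times[0,1]^k$, so that $\nabla F(w)=\int\nabla f(w,\xi)\,dP(\xi)$.

\begin{definition}[Smoothness in the parameter]\label{def:w}
The loss is convex and $\beta$-smooth if, for every $\xi$, the function $f(\cdot,\xi)$ is convex on $\R^d$ and has a $\beta$-Lipschitz gradient.
\end{definition}

Every convex $\beta$-smooth function $h$ on $\R^d$ satisfies~\cite[Theorem~2.1.5]{nesterov}
\begin{equation}\label{eq:coco}
\|\nabla h(x)-\nabla h(y)\|^2\le 2\beta\big(h(x)-h(y)-\ip{\nabla h(y)}{x-y}\big).
\end{equation}

\begin{definition}[Smoothness in the data]\label{def:xi}
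Let $r>0$ and $\ell=\lceil r\rceil-1$. The loss is $(r,G)$-smooth in the data if, for every $w\in\W$, the map $\nabla f(w,\cdot)$ is $\ell$ times continuously differentiable and
\[
\|\partial_\xi^\alpha\nabla f(w,\xi)-\partial_\xi^\alpha\nabla f(w,\xi')\|\le G\|\xi-\xi'\|^{r-\ell}
\qquad\text{for all }|\alpha|=\ell\text{ and all }\xi,\xi'.
\]
\end{definition}

We call a loss \emph{admissible} if it satisfies both definitions. One oracle call at a chosen pair $(w,\xi)\in\W\times[0,1]^k$ returns $f(w,\xi)$ and $\nabla f(w,\xi)$. An algorithm may be adaptive and randomized, and it must output a point of $\W$. Since $P$ is known, sampling from it and integrating piecewise polynomials against it cost no oracle calls. The main examples are the uniform distribution and the empirical distribution of a training set.

The parameters $\beta,G,R$ are positive. All constants, including those hidden by $O$, $\Omega$ and $\Theta$, depend only on $r$ and $k$ unless we say otherwise.

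\section{Mixed Quadrature/Stochastic Gradient Descent}\label{sec:alg}

We first construct a substitute for the full gradient oracle. It rests on a standard interpolation bound, which we prove in the Appendix to show that the constants do not depend on $d$.

\begin{lemma}\label{lem:interp}
For every integer $n\ge1$ there is a linear, piecewise polynomial interpolation operator $I_n$ with at most $c_1n$ nodes such that, for every admissible loss, every $w\in\W$ and every $\xi$,
\[
\rho_n(w,\xi):=\nabla f(w,\xi)-I_n[\nabla f(w,\cdot)](\xi)
\quad\text{satisfies}\quad \|\rho_n(w,\xi)\|\le Sn^{-a},\qquad S:=c_2G.
\]
\end{lemma}

As in classical randomized quadrature~\cite{bakhvalov,novak}, we integrate the interpolant exactly and sample the residual. With fresh independent points $\zeta_1,\dots,\zeta_n\sim P$, let
\[
Q_n(w)=\int I_n[\nabla f(w,\cdot)]\,dP+\frac1n\sum_{j=1}^n\rho_n(w,\zeta_j).
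\]
This takes at most $(c_1+1)n$ oracle calls, and
\begin{equation}\label{eq:quad}
\E\,Q_n(w)=\nabla F(w),\qquad \E\|Q_n(w)-\nabla F(w)\|^2\le\sigma_n^2,\qquad \sigma_n:=Sn^{-a-1/2}.
\end{equation}

Algorithm~\ref{alg:stage} runs $K$ epochs. Each epoch applies $Q_n$ once, at the current anchor, and then takes $n$ stochastic steps. A step corrects the anchor gradient by the difference of two gradients at the same random data point. The quadrature and the steps have comparable costs, and an epoch uses at most $(c_1+3)n$ calls in total.

\begin{algorithm}[t]
\caption{\textsc{Stage}$(\wb_0,n,K)$}\label{alg:stage}
\begin{algorithmic}[1]
\STATE Set $L=3\beta+n\sigma_nK^{3/2}/R$ and $z=w_0$
\FOR{$s=1,\dots,K$}
\STATE Set $\theta_s=2/(s+3)$, $\eta_s=1/(L\theta_s)$ and $z_0=z$
\STATE Compute the anchor gradient $q=Q_n(\wb_{s-1})$
\FOR{$t=1,\dots,n$}
\STATE Set $y_t=(1-\theta_s)\wb_{s-1}+\theta_sz_{t-1}$ and draw $\xi_t\sim P$
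\STATE Set $g_t=q+\nabla f(y_t,\xi_t)-\nabla f(\wb_{s-1},\xi_t)$
\STATE Update $z_t=\Pi(z_{t-1}-\eta_sg_t)$
\ENDFOR
\STATE Set $\wb_s=(1-\theta_s)\wb_{s-1}+\frac{\theta_s}{n}\sum_{t=1}^nz_t$ and $z=z_n$
\ENDFOR
\end{algorithmic}
\textbf{Return} $\wb_K$
\end{algorithm}

\begin{algorithm}[t]
\caption{\textsc{QuadGrad}}\label{alg:main}
\textbf{Input:} starting point $w_0$, quadrature size $n=2^J$, number of epochs $K$
\begin{algorithmic}[1]
\STATE Set $K_0=\lceil\max\{36,2^{(a+5)/2}\}\rceil$ and $L_0=\beta+S/R$
\STATE Set $u_0=\Pi(w_0-Q_1(w_0)/L_0)$
\FOR{$j=1,\dots,J$}
\STATE Set $u_j=\textsc{Stage}(u_{j-1},2^j,K_0)$
\ENDFOR
\end{algorithmic}
\textbf{Return} $\wh=\textsc{Stage}(u_J,n,K)$
\end{algorithm}

\textsc{QuadGrad} (Algorithm~\ref{alg:main}) obtains a good first anchor from short stages of doubling size, and then runs one long stage. With $T$ of order $nK$, its error will be of order
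\begin{equation}\label{eq:tradeoff}
\frac{\beta R^2\,n}{T^2}+\frac{GR\,n^{-a}}{\sqrt T}.
\end{equation}
A larger $n$ gives more accurate anchors but leaves fewer epochs for acceleration. The two terms are equal at
\begin{equation}\label{eq:nstar}
n_*=\Big(\frac{GT^{3/2}}{\beta R}\Big)^{\frac1{a+1}}.
\end{equation}
Their common value is the middle term of
\[
\Phi(T)=\frac{\beta R^2}{T^2}+\Big(\frac{\beta R^2}{T^2}\Big)^{\frac a{a+1}}\Big(\frac{GR}{\sqrt T}\Big)^{\frac1{a+1}}+\frac{GR}{T^{a+1/2}},
\]
and the outer terms account for the constraint $1\le n\le T$. Our main theorem states that $\Phi(T)$ is the minimax error.

\begin{thm}\label{thm:main}
There are positive constants $c,C,T_0$ with the following properties.
\begin{enumerate}
\item[(i)] For every $T\ge T_0$ one can choose $n$ and $K$ so that \textsc{QuadGrad} makes at most $T$ oracle calls and satisfies $\E\,\err(\wh)\le C\Phi(T)$, for every $d,\W,P$ and every admissible loss.
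\item[(ii)] For every $T\ge1$ there is a dimension $d=O(T^5)$ for which the following holds. Let $P$ be uniform and let $\W$ be the ball of radius $R$ around $w_0=0$. Every randomized algorithm with at most $T$ oracle calls has expected error at least $c\Phi(T)$ on some admissible loss.
\end{enumerate}
\end{thm}

For fixed $\beta,G,R$ this is the rate in Table~\ref{table}. We record three further results, which are proved in Appendix~\ref{app:cor}. The first covers the strongly convex setting of~\cite{jadbabaie,trimbach}.

\begin{cor}\label{cor:strong}
Suppose also that $F$ is $\mu$-strongly convex and $\err(w_0)\le\Delta$. Let $0<\epsilon<\Delta$, $\kappa=\beta/\mu$ and $\nu=G/\sqrt{\mu\epsilon}$. Restarted \textsc{QuadGrad} reaches expected error $\epsilon$ with
\[
O\Big(\sqrt\kappa\,\ln\frac{2\Delta}\epsilon+(\kappa^a\nu)^{\frac2{4a+1}}+\nu^{\frac2{2a+1}}\Big)
\]
oracle calls. For $\kappa\ge2$ and $\Delta\ge30\epsilon$, the same expression without the logarithm is a lower bound, up to a constant, in high dimension.
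\end{cor}

The second concerns the classes used in quasi-Monte Carlo integration, for which the exponent does not depend on $k$. With one mixed derivative, the optimal rate is $T^{-5/4}$.

\begin{cor}\label{cor:mixed}
Let $P$ be uniform and let $r\ge1$ be an integer. Replace Definition~\ref{def:xi} by the condition that $\sum_{\alpha\in\{0,\dots,r\}^k}\int\|\partial_\xi^\alpha\nabla f(w,\xi)\|^2d\xi\le G^2$ for all $w\in\W$. For fixed $\beta,G,R$, the optimal rate that holds uniformly in $d$ is $T^{-(4r+1)/(2r+2)}$.
\end{cor}

The third explains why minimization is harder than integration when $a>1/2$. The extra cost lies in exploring the parameter space, and it disappears if the oracle returns whole functions, as the stochastic oracle of~\cite{mixedgrad} does.

\begin{thm}\label{thm:function}
If one call at a chosen $\xi$ returns the entire function $f(\cdot,\xi)$, then for $T\ge T_0$ the optimal error that holds uniformly in $d$ is $\Theta(GR\,T^{-a-1/2})$, for every $\beta$.
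\end{thm}

\section{Convergence Analysis}\label{sec:analysis}

In this section we allow $w_0$ to be random, independent of the draws made by the algorithm, with $\E\|w_0-w_*\|^2\le R^2$. This will permit restarts. The main step is the following guarantee for a single stage.

\begin{thm}\label{thm:stage}
Under Definition~\ref{def:w} and~\eqref{eq:quad}, the output of \textsc{Stage}$(\wb_0,n,K)$ satisfies
\[
\E\,\err(\wb_K)\le\frac{8\,\E\,\err(\wb_0)}{K^2}+\frac{6\beta R^2}{nK^2}+\frac{3\sigma_nR}{\sqrt K}.
\]
\end{thm}

We first deduce the upper bound from Theorem~\ref{thm:stage}, and prove that theorem afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The optimality condition for a projection shows that $z^+=\Pi(z-\eta g)$ satisfies
\begin{equation}\label{eq:proj}
\ip{g}{z^+-w_*}\le\frac1{2\eta}\big(\|z-w_*\|^2-\|z^+-w_*\|^2-\|z^+-z\|^2\big).
\end{equation}
Let $e=Q_1(w_0)-\nabla F(w_0)$. By smoothness, convexity and~\eqref{eq:proj},
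\begin{align*}
\err(u_0)&\le\ip{\nabla F(w_0)}{u_0-w_*}+\frac\beta2\|u_0-w_0\|^2\\
&\le\frac{L_0}2\|w_0-w_*\|^2-\ip e{w_0-w_*}-\ip e{u_0-w_0}-\frac S{2R}\|u_0-w_0\|^2.
\end{align*}
The second term has mean zero, and the last two sum to at most $R\|e\|^2/(2S)$. Hence $\E\,\err(u_0)\le\beta R^2/2+SR$.

Put $M_j=\beta R^22^{-j}+SR\,2^{-j(a+1/2)}$, so that $M_{j-1}\le2^{a+1}M_j$. We claim that $\E\,\err(u_j)\le M_j$. The case $j=0$ was just shown. If the claim holds for $j-1$, then Theorem~\ref{thm:stage} and the choice of $K_0$ give
\[
\E\,\err(u_j)\le\frac{8\cdot2^{a+1}}{K_0^2}M_j+\max\Big\{\frac6{K_0^2},\frac3{\sqrt{K_0}}\Big\}M_j\le M_j.
\]
Since $M_J=\beta R^2/n+\sigma_nR$, applying Theorem~\ref{thm:stage} to the last stage yields
\begin{equation}\label{eq:final}
\E\,\err(\wh)\le\frac{14\beta R^2}{nK^2}+\frac{11\,SR\,n^{-a}}{\sqrt{nK}}.
\end{equation}
The number of oracle calls is at most $(c_1+3)(1+2nK_0+nK)\le T_0nK$, where $T_0=(c_1+3)(2K_0+2)$.

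Given $T\ge T_0$, let $T'=\lfloor T/T_0\rfloor$. Take $n$ to be the largest power of two not exceeding $\min\{T',\max\{1,n_*\}\}$, and take $K=\lfloor T'/n\rfloor$. Then $T'/2\le nK\le T'$. The budget is therefore respected, and~\eqref{eq:final} is at most a constant times~\eqref{eq:tradeoff}. Finally, $n\le1+n_*$ and $n^{-a}=O(T^{-a}+n_*^{-a})$, so~\eqref{eq:tradeoff} is $O(\Phi(T))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stage}}

Fix an epoch and condition on everything that precedes it. Write $\wb$ for its anchor, $\wb'$ for the next anchor, and $\theta,\eta$ for its parameters. Note that $\theta\le1/2$. We split the search direction as
\[
g_t=\nabla F(y_t)+e+\delta_t,\qquad e=q-\nabla F(\wb),
\]
where $\delta_t=\nabla f(y_t,\xi_t)-\nabla f(\wb,\xi_t)-\nabla F(y_t)+\nabla F(\wb)$. Let
\[
D_t=F(\wb)-F(y_t)-\ip{\nabla F(y_t)}{\wb-y_t}\ge0.
\]
The two errors are controlled by the next two lemmas, whose proofs are in the Appendix.

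\begin{lemma}\label{lem:var}
Given $e,\xi_1,\dots,\xi_{t-1}$, the vector $\delta_t$ has mean zero and second moment at most $2\beta D_t$.
\end{lemma}

The error $e$ needs a different argument, because it is shared by all steps of the epoch and every iterate depends on it.

\begin{lemma}\label{lem:anchor}
For every $t\le n$ we have $\E\ip e{w_*-z_t}\le t\eta\sigma_n^2$.
\end{lemma}

Let $x_t=(1-\theta)\wb+\theta z_t$ and $d_t=z_t-z_{t-1}$, so that $x_t-y_t=\theta d_t$. By the smoothness of $F$,
\begin{equation}\label{eq:step}
F(x_t)\le F(y_t)+\theta\ip{\nabla F(y_t)}{w_*-z_{t-1}}+\theta\ip{g_t-\delta_t-e}{z_t-w_*}+\frac{\beta\theta^2}2\|d_t\|^2.
\end{equation}
Since $\theta(w_*-z_{t-1})=\theta(w_*-y_t)+(1-\theta)(\wb-y_t)$, convexity gives
\[
F(y_t)+\theta\ip{\nabla F(y_t)}{w_*-z_{t-1}}\le\theta F(w_*)+(1-\theta)\big(F(\wb)-D_t\big).
\]
By~\eqref{eq:proj} with $\eta=1/(L\theta)$, and by Young's inequality,
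\begin{align*}
\theta\ip{g_t}{z_t-w_*}&\le\frac{L\theta^2}2\big(\|z_{t-1}-w_*\|^2-\|z_t-w_*\|^2-\|d_t\|^2\big),\\
-\theta\ip{\delta_t}{z_t-w_*}&\le-\theta\ip{\delta_t}{z_{t-1}-w_*}+\frac{\|\delta_t\|^2}{4\beta}+\beta\theta^2\|d_t\|^2.
\end{align*}
Substitute these three bounds into~\eqref{eq:step} and take expectations. The coefficient of $\|d_t\|^2$ is $\theta^2(3\beta-L)/2\le0$. By Lemma~\ref{lem:var}, the term linear in $\delta_t$ vanishes, and $\E\|\delta_t\|^2/(4\beta)\le\E D_t/2\le(1-\theta)\E D_t$. By Lemma~\ref{lem:anchor}, the term containing $e$ contributes at most $\theta n\eta\sigma_n^2=n\sigma_n^2/L$. Therefore
\[
\E\,\err(x_t)\le(1-\theta)\err(\wb)+\frac{L\theta^2}2\,\E\big[\|z_{t-1}-w_*\|^2-\|z_t-w_*\|^2\big]+\frac{n\sigma_n^2}L.
\]

We now average over $t$, use $\wb'=\frac1n\sum_tx_t$ and convexity, and remove the conditioning. Let $A_s$ be the value of $\E\|z-w_*\|^2$ after epoch $s$, so that $A_0\le R^2$. Dividing by $\theta_s^2$ gives
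\[
\frac{\E\,\err(\wb_s)}{\theta_s^2}\le\frac{1-\theta_s}{\theta_s^2}\,\E\,\err(\wb_{s-1})+\frac L{2n}(A_{s-1}-A_s)+\frac{n\sigma_n^2}{L\theta_s^2}.
\]
The factor $(1-\theta_s)/\theta_s^2=(s+1)(s+3)/4$ equals $2$ for $s=1$ and is at most $1/\theta_{s-1}^2$ for $s\ge2$. Summing over $s$, and using $\theta_K\le\theta_s$ and $\theta_K\le2/K$, we obtain
\[
\E\,\err(\wb_K)\le\frac{8\,\E\,\err(\wb_0)}{K^2}+\frac{2LR^2}{nK^2}+\frac{Kn\sigma_n^2}L.
\]
For $L=3\beta+n\sigma_nK^{3/2}/R$, the second term equals $6\beta R^2/(nK^2)+2\sigma_nR/\sqrt K$, and the third is at most $\sigma_nR/\sqrt K$. This proves the theorem.\qed

\section{Lower Bound}\label{sec:lower}

We divide the data cube into $n$ cells and hide a chain of $N$ directions in each cell. Smoothness in the data limits the size of the gradients in terms of $n$. Smoothness in the parameter limits it in terms of $n$ and $N$.

\begin{thm}\label{thm:lower}
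There are constants $c_0,c_3>0$ for which the following holds. Let $m,N,T\ge1$ be integers with $n=m^k$ and $nN\ge4T$. Let $\gamma>0$ satisfy
\[
\gamma\le\frac{G}{c_3n^a}\quad\text{if }n>1,\qquad\qquad \gamma\le\frac{\beta R}{18\sqrt n\,N^{3/2}}\quad\text{if }N>1.
\]
Take $P$ and $\W$ as in Theorem~\ref{thm:main}(ii), in a suitable dimension $d=O(Tn^2N^4)$. Then every randomized algorithm with at most $T$ calls has expected error at least $c_0\gamma R/(8\sqrt{nN})$ on some admissible loss.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
It suffices to obtain the largest of the three terms of $\Phi(T)$. In each case we use the largest permitted $\gamma$.

The choice $n=1$, $N=4T$ gives $\Omega(\beta R^2/T^2)$. The choice $N=1$, $m=\lceil(4T)^{1/k}\rceil$ gives $\Omega(GR\,T^{-a-1/2})$.

The middle term equals both $\beta R^2n_*/T^2$ and $GR\,n_*^{-a}/\sqrt T$. It is therefore dominated by one of the other terms unless $1\le n_*\le T$. In that case take $m=\lfloor n_*^{1/k}\rfloor$ and $N=\lceil4T/n\rceil$. Then $2^{-k}n_*\le n\le n_*$ and $nN\le5T$, and the error is at least a constant times
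\[
\min\Big\{\frac{GR\,n^{-a}}{\sqrt{nN}},\frac{\beta R^2}{nN^2}\Big\}=\Omega\Big(\min\Big\{\frac{GR\,n_*^{-a}}{\sqrt T},\frac{\beta R^2n_*}{T^2}\Big\}\Big).
\]
In all cases $nN=O(T)$, so $d=O(T^5)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The instance} Set
\[
\tau=\frac R{18\sqrt n\,N^{3/2}},\qquad B=\Big\lceil\frac{2(T+1)R^2}{\tau^2}\Big\rceil,\qquad d=nNB.
\]
Index the coordinates of $\R^d$ by triples $(i,j,b)\in[n]\times[N]\times[B]$. Draw labels $b_{ij}\in[B]$ independently and uniformly, and let $u_{ij}(w)$ be the coordinate $(i,j,b_{ij})$ of $w$. With $\Sigma_N$ denoting the probability simplex, define
\begin{equation}\label{eq:h}
h_i(w)=\gamma\max_{p\in\Sigma_N}\Big\{\sum_{j=1}^Np_jv_{ij}(w)-\frac\tau2\|p\|^2\Big\},\qquad v_{ij}(w)=u_{ij}(w)-3\tau j.
\end{equation}
The maximizer $p$ is the projection of $(v_{ij}(w)/\tau)_j$ onto $\Sigma_N$. The gradient of $h_i$ has entries $\gamma p_j$ in the coordinates $(i,j,b_{ij})$ and is zero elsewhere. Thus $h_i$ is convex and $(\gamma/\tau)$-smooth, with $\|\nabla h_i\|\le\gamma$. For $N=1$ it is affine. In either case it is $\beta$-smooth.

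Fix a nonzero $C^\infty$ function $\phi:\R^k\to[0,1]$ supported in the open unit cube, and let $c_0=\int\phi$. Partition $[0,1]^k$ into $n$ cubic cells of side $1/m$. If $n>1$, let $\phi_i$ be the copy of $\phi$ rescaled to cell $i$. If $n=1$, let $\phi_1\equiv c_0$. Set
\[
f(w,\xi)=\sum_{i=1}^n\phi_i(\xi)h_i(w),\qquad\text{so that}\qquad F(w)=\frac{c_0}n\sum_{i=1}^nh_i(w).
\]
At most one $\phi_i(\xi)$ is nonzero, so Definition~\ref{def:w} holds. Definition~\ref{def:xi} is trivial for $n=1$. For $n>1$ and $|\alpha|=\ell$, each $\partial^\alpha\phi_i$ is $(r-\ell)$-H\"older with constant $O(m^r)=O(n^a)$. At most two of these functions are nonzero at a given pair $\xi,\xi'$. The H\"older constant of $\partial^\alpha_\xi\nabla f(w,\cdot)$ is therefore at most $c_3n^a\gamma\le G$, for a suitable $c_3$.

\paragraph{Each call reveals one label} Fix the random bits of the algorithm and run it against the following simulated oracle. At the $t$th call in cell $i$, the oracle reveals $b_{it}$ if $t\le N$. It then answers using~\eqref{eq:h}, with $p$ restricted to the first $\min\{t,N\}$ coordinates. Every answer depends only on revealed labels. Given the history, the unrevealed labels are thus independent and uniform.

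Call a query point, or the final output, \emph{bad} if $|u_{ij}(w)|>\tau$ for some label that is unrevealed when the point is chosen. A point of $\W$ has at most $R^2/\tau^2$ coordinates exceeding $\tau$ in absolute value, so it is bad with probability at most $R^2/(\tau^2B)$. With probability at least $1/2$, none of the at most $T+1$ points is bad.

On this event the simulated answers are the true ones. To see this, consider the $t$th call in cell $i$, with $t<N$. We have $|u_{ij}(w)|\le\tau$ for all $j\ge t$, and hence $v_{ij}(w)\le v_{it}(w)-\tau$ for all $j>t$. The maximizer in~\eqref{eq:h} has the form $p_j=\max\{v_{ij}(w)-\lambda,0\}/\tau$ for some $\lambda$. The constraint $p_t\le1$ forces $\lambda\ge v_{it}(w)-\tau$, so $p_j=0$ for $j>t$. The restriction therefore changes neither the value nor the gradient. By induction, the simulated run and the true run coincide.

\paragraph{The error} We remain on this event and let $\wh$ be the output. If cell $i$ received fewer than $N$ calls, then $|u_{iN}(\wh)|\le\tau$. Putting all the weight of $p$ on $j=N$ gives
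\[
h_i(\wh)\ge-\tfrac92\gamma\tau N.
\]
For any cell and any $w$, let $w^{(i)}$ be the block of coordinates with first index $i$. The uniform $p$ gives
\begin{equation}\label{eq:uniform}
h_i(w)\ge-\gamma\|w^{(i)}\|/\sqrt N-\tfrac92\gamma\tau N.
\end{equation}
At most $T/N\le n/4$ cells received $N$ or more calls. By the Cauchy--Schwarz inequality, the norms $\|\wh^{(i)}\|$ of these cells sum to at most $R\sqrt n/2$. Since $\frac92\tau N=R/(4\sqrt{nN})$, we conclude that
\[
F(\wh)\ge-\frac34\cdot\frac{c_0\gamma R}{\sqrt{nN}}.
\]
Now consider the point whose $nN$ labelled coordinates equal $-R/\sqrt{nN}$ and whose other coordinates vanish. It lies in $\W$ and has objective value at most $-c_0\gamma R/\sqrt{nN}$. Hence $\err(\wh)\ge c_0\gamma R/(4\sqrt{nN})$ with probability at least $1/2$ over the labels. The error is always nonnegative. Averaging over the random bits of the algorithm, and then fixing the worst labels, proves the theorem.\qed

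\section{Conclusions}\label{sec:conclusion}

We determined the randomized oracle complexity of minimizing the expectation of a smooth convex loss that is also smooth in the data. An optimal method spends quadrature only on anchor gradients and uses ordinary sampling between anchors. Up to the threshold $r=k/2$, the whole minimization costs only a constant times one accurate integral.

Several questions remain. Our constants grow rapidly with $k$, and \textsc{QuadGrad} needs to know $r,G,\beta$ and $R$. The lower bound uses a dimension $d$ polynomial in $T$, and does not describe the rate for fixed $d$. Both the sampled steps and the averaging of quadrature errors rely on randomness, and we have not determined the optimal deterministic rate. It would also be interesting to know how the rate changes when the Hessian in $w$ is smooth in the data as well.

\appendix

\section{Proof of Lemma~\ref{lem:interp}}

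Let $m=\lceil n^{1/k}\rceil$ and partition the cube into $m^k\le2^kn$ cubic cells. Fix a tensor grid of $(\ell+1)^k$ points in the unit cube and rescale it to each cell. Let $I_n$ be tensor Lagrange interpolation on each cell. It has at most $(2\ell+2)^kn$ nodes and reproduces polynomials of total degree at most $\ell$. On each cell, the absolute values of the basis polynomials sum to at most a constant $\Lambda=\Lambda(\ell,k)$.

Write $v=\nabla f(w,\cdot)$, and let $\pi$ be its Taylor polynomial of degree $\ell$ at the center of a cell. Apply Taylor's theorem to $\ip{u}{v(\cdot)}$ for each unit vector $u$. By Definition~\ref{def:xi}, we get $\|v-\pi\|\le c'Gm^{-r}$ on the cell, with $c'=c'(r,k)$. Since $v-I_nv=(v-\pi)-I_n(v-\pi)$ there,
\[
\|v-I_nv\|\le(1+\Lambda)c'Gm^{-r}\le(1+\Lambda)c'Gn^{-a}.
\]
The lemma follows with $c_1=(2\ell+2)^k$ and $c_2=(1+\Lambda)c'$.\qed

\section{Proof of Lemmas~\ref{lem:var} and~\ref{lem:anchor}}

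\begin{proof}[Proof of Lemma~\ref{lem:var}]
Under the conditioning, $y_t$ is fixed and $\delta_t$ is the centered version of $\nabla f(y_t,\xi_t)-\nabla f(\wb,\xi_t)$. Centering does not increase the second moment. Apply~\eqref{eq:coco} to $f(\cdot,\xi_t)$ with $x=\wb$ and $y=y_t$, and integrate over $\xi_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Define $\Psi_t(z)=z-\eta\nabla f((1-\theta)\wb+\theta z,\xi_t)$. For two points $z,z'$, let $v$ be the difference of the gradients appearing in $\Psi_t(z)$ and $\Psi_t(z')$. Adding two copies of~\eqref{eq:coco}, with the arguments exchanged, gives $\|v\|^2\le\beta\theta\ip v{z-z'}$. Hence
\[
\|\Psi_t(z)-\Psi_t(z')\|^2\le\|z-z'\|^2-\eta\Big(\frac2{\beta\theta}-\eta\Big)\|v\|^2\le\|z-z'\|^2,
\]
because $\eta\le1/(3\beta\theta)$. The iterates satisfy
\[
z_t=\Pi\big(\Psi_t(z_{t-1})+\eta\nabla f(\wb,\xi_t)-\eta\nabla F(\wb)-\eta e\big).
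\]
Let $z_t^\circ$ follow the same recursion from $z_0^\circ=z_0$, with the same points $\xi_t$ but with $e$ replaced by zero. Both $\Pi$ and $\Psi_t$ are nonexpansive, so $\|z_t-z_t^\circ\|\le t\eta\|e\|$ by induction. Moreover, $z_t^\circ$ is independent of $e$, and $\E e=0$. Therefore
\[
\E\ip e{w_*-z_t}=\E\ip e{z_t^\circ-z_t}\le t\eta\,\E\|e\|^2\le t\eta\sigma_n^2.\qedhere
\]
\end{proof}

\section{Proof of Corollaries~\ref{cor:strong} and~\ref{cor:mixed} and Theorem~\ref{thm:function}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
Solving for $T$ in each term shows that $\Phi(T)=O(\epsilon)$ if and only if $T$ is at least a constant times
\begin{equation}\label{eq:complexity}
\Big(\frac{\beta R^2}\epsilon\Big)^{\frac12}+\Big(\Big(\frac{\beta R^2}\epsilon\Big)^a\,\frac{GR}\epsilon\Big)^{\frac2{4a+1}}+\Big(\frac{GR}\epsilon\Big)^{\frac2{2a+1}}.
\end{equation}
Let $\Delta_i=2^{-i}\Delta$. By strong convexity, a point $w$ with $\E\,\err(w)\le\Delta_i$ satisfies $\E\|w-w_*\|^2\le2\Delta_i/\mu$. Run \textsc{QuadGrad} from this point with $R^2=2\Delta_i/\mu$. By Section~\ref{sec:analysis} and~\eqref{eq:complexity}, it reaches expected error $\Delta_{i+1}$ with
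\[
O\big(\sqrt\kappa+(\kappa^a\nu_i)^{2/(4a+1)}+\nu_i^{2/(2a+1)}\big)
\]
calls, where $\nu_i=G/\sqrt{\mu\Delta_i}$. Sum over all $i$ with $\Delta_i>\epsilon$. The last two terms form geometric series, and the upper bound follows.

For the lower bound, set $R^2=2\epsilon/\mu$ and use Section~\ref{sec:lower} with $\beta/2$ in place of $\beta$. Suppose that $T$ is below a sufficiently small constant times~\eqref{eq:complexity}. That section then supplies $n,N,\gamma$ with $c_0\gamma R/(8\sqrt{nN})\ge3\epsilon$. Decrease $\gamma$ until equality holds. By~\eqref{eq:uniform} and $F(0)\le0$, the initial error is at most $\frac54c_0\gamma R/\sqrt{nN}=30\epsilon$.

Now add $\frac\mu2\|w\|^2$ to the loss. The new loss is admissible and $\mu$-strongly convex, and its oracle can be simulated from the original one. Its initial error is still at most $30\epsilon$. The added term lies in $[0,\epsilon]$ on $\W$, so every algorithm has expected error at least $2\epsilon$ on some such instance. For this $R$, expression~\eqref{eq:complexity} is the claimed bound up to a constant.
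\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mixed}]
We use the following result of Ullrich~\cite{ullrich} on the randomized Frolov rule of Krieg and Novak~\cite{krieg}. There is an unbiased linear quadrature rule on $[0,1]^k$ with $O(n)$ nodes whose mean squared error on a scalar function $v$ is at most
\[
O(n^{-2r-1})\sum_{\alpha\in\{0,\dots,r\}^k}\|\partial^\alpha v\|_{L_2}^2.
\]
Apply the same nodes to every coordinate of $\nabla f(w,\cdot)$ and sum the squared errors. This gives~\eqref{eq:quad} with $a=r$ and $S=O(G)$. Section~\ref{sec:analysis} uses smoothness in the data only through~\eqref{eq:quad}, so the upper bound follows.

For the lower bound, take the instance of Section~\ref{sec:lower} for $k=1$, viewed as a function of the first coordinate of $\xi$. For large $T$ we have $2\le n_*\le T$, so this instance has $n>1$. Its gradient, together with all its $\xi$-derivatives up to order $r$, is bounded by $O(n^r\gamma)=O(G)$. After multiplication by a constant it belongs to the class. It gives the middle term of $\Phi(T)$ with $a=r$.
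\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:function}]
For the lower bound, use the instance of Section~\ref{sec:lower} with $N=1$. For $\xi$ in cell $i$, the entire function $f(\cdot,\xi)$ is determined by the single label $b_{i1}$. The proof thus applies unchanged.

For the upper bound, intersect $\W$ with the ball of radius $R$ around $w_0$, which makes it compact. Request the functions at the nodes of $I_n$. They determine $H(w)=\int I_n[f(w,\cdot)]\,dP$, which is differentiable but need not be convex. Starting from $z_1=w_0$, for $t=1,\dots,n$ let
\[
x_t\in\mathop{\arg\min}_{w\in\W}\Big\{H(w)+\frac{\|w-z_t\|^2}{2\eta}\Big\},\qquad \rho_t=\rho_n(x_t,\xi_t),\qquad z_{t+1}=x_t-\eta\rho_t,
\]
where $\xi_t\sim P$ is drawn after $x_t$. This uses $O(n)$ calls in total. First-order optimality of $x_t$ and the definition of $z_{t+1}$ give
\begin{align*}
2\eta\ip{\nabla H(x_t)}{x_t-w_*}&\le\|z_t-w_*\|^2-\|x_t-w_*\|^2,\\
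2\eta\ip{\rho_t}{x_t-w_*}&=\|x_t-w_*\|^2-\|z_{t+1}-w_*\|^2+\eta^2\|\rho_t\|^2.
\end{align*}
The conditional mean of $\nabla H(x_t)+\rho_t$ is $\nabla F(x_t)$. Summing over $t$, and using Lemma~\ref{lem:interp} and the convexity of $F$, we obtain
\[
\E\,\err\Big(\frac1n\sum_{t=1}^nx_t\Big)\le\frac{R^2}{2\eta n}+\frac{\eta S^2n^{-2a}}2.
\]
The choice $\eta=Rn^{a-1/2}/S$ makes the right side equal to $SR\,n^{-a-1/2}$.
\end{proof}

\end{document}
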